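# Projectively invariant secant-type methods and their maximal order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-point method of order $1+\sqrt2$ that Thukral corrects to order $1+\sqrt3$ is invariant under Möbius changes of the unknown and under Möbius changes of the function value that fix zero. We ask how high an order is compatible with this symmetry. Order is measured by a one-step error estimate in the complex plane, and the upper bounds concern simple roots with nonzero Schwarzian derivative. No invariant rule using $f$ and $f'$ at two points exceeds $1+\sqrt2$, although either symmetry alone permits $1+\sqrt3$. For methods using $f,\dots,f^{(s-1)}$ at $m$ points, $ms\ge3$, that are holomorphic in their data and do not break down near simple roots, the maximal order is the root $t>1$ of
$$t^m-s(t^{m-1}+\dots+t+1)+ms-3=0.$$
Explicit rational methods attain it.

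*Mathematics Subject Classification:* 65H05, 41A25.
*Key words and phrases:* Secant-type methods; Methods with memory; Möbius transformation; Schwarzian derivative; Maximal order.

## 1 Introduction

An equation can be written in many equivalent ways. One may solve for $1/x$ instead of $x$, or replace $u(x)-1=0$ by $1-1/u(x)=0$. Such changes alter the iterates of the Newton and secant methods, but not those of Halley's method. Nor do they alter the method of Tiruneh et al. [11],
$$x_{n+1}=x_{n-1}+\frac{x_n-x_{n-1}}{1-w},\qquad w=\frac{f(x_n)\,f[x_{n-1},x_n]}{f(x_{n-1})\,f'(x_n)},\tag{1}$$
where square brackets denote a divided difference. The reason is that $x_{n+1}$ is the zero of the Möbius function matching $f(x_{n-1})$, $f(x_n)$ and $f'(x_n)$.

Thukral [10] notes that (1) produces the same iterates as the method of Fernández-Torres [6]. He then adds a term involving the unused value $f'(x_{n-1})$ to raise the order from $1+\sqrt2$ to $1+\sqrt3$. Can such a correction keep the symmetry of (1)? We show that it cannot. We then determine the exact cost of the symmetry for any number of points and derivatives, among methods that are regular in the sense of Definition 4.

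Without a symmetry requirement the theory is well developed. Inverse Hermite interpolation with $s$ values at each of $m$ points has as its order the positive root of
$$t^m-s(t^{m-1}+\dots+t+1)=0\tag{2}$$
(Traub [12]; see also [5, 13]). Unlimited memory cannot give more than $s+1$ [3]. Recent work includes minimax rates for two-point Hermite methods [14] and a proof of the Kung–Traub conjecture [4]. Root-finding by rational interpolation is also classical [7, 8], as is the invariance of diagonal Padé approximants [2]. We know of no earlier determination of the maximal order under the invariance requirement. Its effect turns out to be the addition of $ms-3$ to the left side of (2).

Section 2 contains the definitions. Section 3 treats two-point methods first and the general case afterwards. Sections 4 and 5 compare the results with established methods, and Section 6 concludes.

## 2 Preliminaries

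Throughout, $f$ is holomorphic near a simple root $\alpha$, and $e_j=x_j-\alpha$. Put
$$c_k=\frac{f^{(k)}(\alpha)}{k!\,f'(\alpha)},\qquad \sigma=c_3-c_2^2 .$$
Thus $6\sigma$ is the Schwarzian derivative of $f$ at $\alpha$.

**Definition 1.** A *method of type $(m,s)$* is a rule $\Phi[f;x_0,\dots,x_{m-1}]$, possibly only partially defined, that depends only on the data
$$x_j,\ f(x_j),\ \dots,\ f^{(s-1)}(x_j)\qquad(0\le j<m).$$
The node $x_0$ is the oldest. The iteration is $x_{n+m}=\Phi[f;x_n,\dots,x_{n+m-1}]$, and it stops if it reaches the root.

**Definition 2.** The method is *projectively invariant*, or simply *invariant*, if
$$\Phi[h\circ f\circ g^{-1};g(x_0),\dots,g(x_{m-1})]=g\big(\Phi[f;x_0,\dots,x_{m-1}]\big)\tag{3}$$
for all Möbius maps $g,h$ with $h(0)=0$. This is required whenever both sets of data are finite, and one side must be defined if the other is.

**Definition 3.** Let $q>1$. *Test nodes* of size $\delta$ are nodes satisfying
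$$\tfrac12\delta^{q^j}\le|e_j|\le2\delta^{q^j}\qquad(0\le j<m).$$
The method *sustains* $q$ at $\alpha$ if there is a constant $C$ such that, for all small $\delta>0$ and all test nodes, $\Phi$ is defined and $|\Phi-\alpha|\le C\delta^{q^m}$. Its *order* at $\alpha$ is the supremum of the exponents it sustains.

This is the order obtained from an error equation. An error of exact size $\prod|e_j|^{a_j}$ sustains $q$ precisely when $q^m\le\sum a_jq^j$. Testing an iteration on prescribed nodes follows the approach of Woźniakowski [15]. The definition tests all nodes of the given sizes, including those the iteration would not generate.

For a generated sequence, we say that the *R-order* is at least $p$ if $-\log|e_n|\ge cp^n$ for some $c>0$ and all large $n$. It is exactly $p$ if a matching upper bound also holds.

**Definition 4.** Nodes are *ordered* if $|e_0|>\dots>|e_{m-1}|>0$. A method is *regular* at $\alpha$ if $\Phi$ is a holomorphic function of the data near the data of $f$ at any ordered nodes sufficiently close to $\alpha$. It is *regular* if this holds at every simple root of every $f$.

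For a rational formula, regularity means that the reduced denominator does not vanish at these data.

## 3 Development of the methods and convergence analysis

### 3.1 Two-point methods

Write $a=x_0$ and $b=x_1$. We consider data for which $a\ne b$, the values $0,f(a),f(b)$ are distinct, and $f'(a)f'(b)\neq0$. Put
$$w=\frac{f(b)f[a,b]}{f(a)f'(b)},\qquad \kappa=\frac{f'(a)f'(b)}{f[a,b]^2}-1 .$$
The quantity $\kappa$ is a classical two-point form of the Schwarzian derivative; see [9].

**Lemma 1.** *On these data, the invariant methods of type $(2,2)$ are exactly the rules*
$$\frac{\Phi-b}{\Phi-a}=w\,\Psi(\kappa),\tag{4}$$
*where $\Psi$ is an arbitrary, possibly partial, function with values in the Riemann sphere. Method (1) corresponds to $\Psi\equiv1$.*

**Proof.** The point $T$ produced by (1) satisfies $(T-b)/(T-a)=w$. It transforms according to (3), being the zero of a Möbius interpolant. Hence
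$$\frac1w\cdot\frac{\Phi-b}{\Phi-a}$$
is a cross-ratio of $\Phi,T,b,a$, and (3) says that this number is unchanged by all pairs $(g,h)$.

Every Möbius map $g$ satisfies $g[a,b]^2=g'(a)g'(b)$, so $\kappa$ is unchanged by these pairs. Conversely, take two data sets with the same $\kappa$. Choose $h$ fixing $0$ to match the two function values. Choose $g$ to match the two nodes, and use the remaining free parameter $g'(b)$ to match the derivative at $b$. Equality of $\kappa$ then matches the derivative at $a$. So the invariant functions of the data are exactly the functions of $\kappa$. ∎

For the rest of this subsection we translate so that $\alpha=0$. Define $\tau$ by $b/a=w(1+\tau)$, that is,
$$1+\tau=\frac{f[0,a]\,f'(b)}{f[0,b]\,f[a,b]} .$$
Both $\kappa$ and $\tau$ are holomorphic near $(0,0)$. The function $\kappa$ is symmetric and vanishes for $a=b$, while $\tau$ vanishes for $a=b$ and for $b=0$. Computing their quadratic terms gives
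$$\kappa=(a-b)^2\big(\sigma+O(|a|+|b|)\big),\qquad \tau=b(b-a)\big(\sigma+O(|a|+|b|)\big).\tag{5}$$
If a point $z$ satisfies $(z-b)/(z-a)=wV$, and $1+\xi=V/(1+\tau)$, then
$$z=-\frac{ab\,\xi}{a-b-b\xi},\qquad \xi=\frac{z(a-b)}{b(z-a)}.\tag{6}$$

**Theorem 1.** *At every simple root with $\sigma\ne0$, every invariant method of type $(2,2)$ has order at most $1+\sqrt2$. No regularity or continuity of the method is assumed.*

**Proof.** Suppose that $q$ is sustained, and take $(a,b)=(\delta,\delta^q)$. By (5), $\kappa=\sigma k^2$, where $k$ is holomorphic with linear part $a-b$. The implicit function theorem gives $a'=\delta+O(\delta^q)$ such that
$$\kappa(a',2b)=\kappa(a,b).$$
For small $\delta$, both pairs are test nodes.

For either pair, the output is $O(\delta^{q^2})$, so $\xi=O(\delta^{q^2-q})$ by (6). By Lemma 1, the same number $\Psi(\kappa)$ equals $(1+\tau)(1+\xi)$ for both pairs. Therefore
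$$\tau(a',2b)-\tau(a,b)=O(\delta^{q^2-q}).$$
By (5), the left side is $-\sigma\delta^{q+1}(1+o(1))$. Hence $q^2-q\le q+1$, which gives $q\le1+\sqrt2$. ∎

For holomorphic $\Psi$ the same limit can be seen on the generated sequences.

**Corollary 1.** *Let $\sigma\neq0$, and let $\Psi$ be holomorphic near $0$ with $\Psi(0)=1$. Start (4) with $e_0\ne0$ sufficiently small and $|e_0|^{2.9}\le|e_1|\le|e_0|^{1.2}$.*

1. *If $\Psi'(0)=0$, then $e_{n+1}\sim-\sigma e_{n-1}e_n^2$ and $\log|e_{n+1}|/\log|e_n|\to1+\sqrt2$.*
2. *If $\Psi'(0)\ne0$, then $e_{n+1}\sim-\Psi'(0)\,\sigma e_{n-1}^2e_n$ and $\log|e_{n+1}|/\log|e_n|\to2$.*

**Proof.** Let $t=\log|b|/\log|a|\in[1.2,2.9]$. As $a\to0$, (5) and (6) give, uniformly in $t$,
$$z\sim-b\big(\Psi(\kappa)-1-\tau\big),\qquad \kappa\sim\sigma a^2,\qquad\tau\sim-\sigma ab .$$
In the first case $\Psi(\kappa)-1=O(a^4)=o(\tau)$. In the second case $\tau=o(\kappa)$. This gives the two error equations.

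The next value of $t$ is $2+1/t+o(1)$ or $1+2/t+o(1)$, respectively. Both maps send $[1.2,2.9]$ into the interior of $[1.6,2.9]$, on which they are contractions. Their fixed points are $1+\sqrt2$ and $2$. ∎

The starting condition includes the choice made in [10], where $x_1$ is a Newton step from $x_0$, provided $c_2\neq0$.

Theorem 1 needs both halves of the symmetry. Consider the methods
$$\frac{\Phi-b}{\Phi-a}=w\Big(1+\frac{\kappa w}{w-1}\Big),\tag{7}$$
$$\frac{\Phi-b}{\Phi-a}=w\Big(1+\frac{\kappa f(b)}{f(b)-f(a)}\Big).\tag{8}$$

**Theorem 2.** *Method (7) satisfies (3) for all admissible $h$ and affine $g$. Method (8) satisfies (3) for all $g$ and linear $h$. Both have order at least $1+\sqrt3$ at every simple root. Their R-order is at least $1+\sqrt3$ if $e_0$ is small and $|e_1|\le|e_0|/2$.*

**Proof.** The number $w=(T-b)/(T-a)$ is unchanged by all $h$ and affine $g$. The number $f(b)/(f(b)-f(a))$ is unchanged by all $g$ and linear $h$. The symmetries now follow as in Lemma 1.

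Let $|b|\le|a|/2$. In both methods the factor multiplying $\kappa$ equals $\frac b{b-a}(1+O(a))$. By (5), its product with $\kappa$ is $\tau+O(a^2b)$. Thus $\xi=O(a^2b)$, and (6) gives $z=O(a^2b^2)$. This estimate sustains $1+\sqrt3$ and preserves the condition $|b|\le|a|/2$.

For a suitable constant $C$, the numbers $l_n=-\log(C|e_n|)$ are positive and satisfy $l_{n+1}\ge2l_n+2l_{n-1}$. The R-order follows by induction. ∎

### 3.2 Invariant methods with more memory

For $ms\ge3$, put
$$\chi(t)=t^m-s\sum_{j=0}^{m-1}t^j+ms-3=t^m-3-s\sum_{j=1}^{m-1}(t^j-1).\tag{9}$$
We have $\chi(1)=-2$. Descartes' rule allows at most two positive roots, and allows two only if $\chi(0)>0$, in which case one lies in $(0,1)$. Hence $\chi$ has exactly one root $p_{m,s}>1$, and $\chi(t)>0$ for $t>p_{m,s}$.

For $m=1$ we have $p_{1,s}=3$. This is the order of Halley's method, which is invariant and regular.

For $m\ge2$, we send the oldest point to infinity in both variables and interpolate the remaining data by a polynomial. Let $F$ be the local inverse of $f$, and let $y_j=f(x_j)$. Put
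$$G(Y)=\frac1{F(y_0+1/Y)-x_0},\qquad Y_j=\frac1{y_j-y_0},\qquad Y_*=-\frac1{y_0}.$$
Let $H$ be the polynomial of degree less than $(m-1)s$ that matches $G,\dots,G^{(s-1)}$ at $Y_1,\dots,Y_{m-1}$. These values are rational functions of the data. The new method is
$$\Phi=x_0+\frac1{H(Y_*)}.\tag{10}$$
It needs $s$ new evaluations per step. For $m=s=2$ it reduces to (1).

**Theorem 3.** *Let $m\ge2$ and $ms\ge3$. Method (10) is rational, invariant and regular. For ordered nodes near a simple root,*
$$\Phi-\alpha=-\big(\sigma+O(e_0)\big)\,e_0^3\prod_{j=1}^{m-1}\Big(\frac{e_j}{e_0}\Big)^s.\tag{11}$$
*Its order, and its R-order from ordered starting points sufficiently close to $\alpha$, are at least $p_{m,s}$. Both equal $p_{m,s}$ if $\sigma\ne0$.*

**Proof.** A pair $(g,h)$ changes the coordinates $1/(x-x_0)$ and $1/(y-y_0)$ by affine maps, and it carries $Y_*$ to the new $Y_*$. Polynomial interpolation commutes with affine changes of both variables. This proves invariance, so we may assume $f'(\alpha)=1$.

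For some fixed $r>0$ and all small $y_0$,
$$\frac1{F(y_0+\eta)-x_0}=\frac A\eta+B+\eta E(\eta),$$
where $E$ is holomorphic and uniformly bounded on $|\eta|\le r$. This is the expansion that defines Aharonov's invariants [1]. Since
$$F(y)=\alpha+y-c_2y^2+(2c_2^2-c_3)y^3+\cdots,$$
we have $E(0)=\sigma+O(y_0)$. Cauchy's formula gives, for $|Y|>1/r$,
$$G(Y)=AY+B+\frac1{2\pi i}\oint_{|\zeta|=r}\frac{E(\zeta)}{\zeta Y-1}\,d\zeta .$$

Since $(m-1)s\ge2$, interpolation reproduces $AY+B$. For the function $1/(\zeta Y-1)$, the interpolation remainder at $Y_*$ is its value there multiplied by
$$\prod_{j=1}^{m-1}\Big(\frac{Y_*-Y_j}{1/\zeta-Y_j}\Big)^s=\prod_{j=1}^{m-1}\Big(\frac{y_j}{y_0}\cdot\frac{\zeta}{\zeta-y_j+y_0}\Big)^s .$$
Also $1/(\zeta Y_*-1)=-y_0/(\zeta+y_0)$, and every $y_j$ is $O(e_0)$. Hence
$$\Delta:=G(Y_*)-H(Y_*)=-y_0\big(E(0)+O(e_0)\big)\prod_{j=1}^{m-1}\Big(\frac{y_j}{y_0}\Big)^s .$$

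Now $G(Y_*)=-1/e_0$ and $\Delta=O(e_0)$, so $H(Y_*)\ne0$. The $y_j$ are distinct and nonzero, and $f'(x_j)\neq0$. Thus no denominator vanishes and the method is regular. Moreover,
$$\Phi-\alpha=\frac{e_0^2\Delta}{1+e_0\Delta}.$$
Since $y_j=e_j(1+O(e_0))$, this is (11). The assertions about the order follow from (9) and Definition 3.

For the R-order, some care is needed because the total exponent of $e_0$ in (11) can be negative. Let $C>0$ bound the modulus of the factor $\sigma+O(e_0)$. Put
$$l_n=-\log(\sqrt C\,|e_n|),\qquad d_0=l_0,\qquad d_n=l_n-l_{n-1}\quad(n\ge1).$$
The starting assumptions give $d_0,\dots,d_{m-1}>0$. As long as the nodes are ordered, (11) gives
$$l_{n+m}\ge3l_n+s\sum_{j=1}^{m-1}(l_{n+j}-l_n),$$
or equivalently
$$d_{n+m}\ge2\sum_{i=0}^nd_i+\sum_{j=1}^{m-1}\big(s(m-j)-1\big)d_{n+j}.\tag{12}$$
All coefficients are nonnegative, so the nodes remain ordered.

The sequence $l_n^*=c\,p_{m,s}^n$ satisfies (12) with equality. Choose $c>0$ so small that $d_j^*\le d_j$ for $j<m$. Induction gives $d_n^*\le d_n$ for all $n$, and hence $l_n\ge c\,p_{m,s}^n$.

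If $\sigma\ne0$, replace $C$ by $|\sigma|/2$. This reverses (12), and comparison with a large $c$ gives the matching upper bound. ∎

### 3.3 The maximal order

**Theorem 4.** *Let $ms\ge3$, and let $\Phi$ be an invariant method of type $(m,s)$. Suppose that it is regular at a simple root $\alpha$ of $f$ with $\sigma\ne0$, and also at the root of the identity function. Then its order at $\alpha$ is at most $p_{m,s}$.*

*Consequently, at every simple root with $\sigma\neq0$, the maximal order of regular invariant methods of type $(m,s)$ is exactly $p_{m,s}$.*

**Proof.** Suppose that $q$ is sustained, and put $N=ms$. By invariance we may translate $\alpha$ to $0$, divide $f$ by $f'(0)$, and then replace $f$ by $f/(1+c_2f)$. Thus
$$f(z)=z+\sigma z^3+O(z^4).$$
For small ordered nodes $\mathbf z=(z_0,\dots,z_{m-1})$, define
$$\Phi_0(\mathbf z)=\Phi[\mathrm{id};\mathbf z],\qquad L_{\mathbf z}(v)=\frac d{d\varepsilon}\Phi[\mathrm{id}+\varepsilon v;\mathbf z]\Big|_{\varepsilon=0}.$$
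By regularity, $L_{\mathbf z}(v)$ is a linear combination of the values $v^{(k)}(z_j)$ with $k<s$.

*Step 1: $\Phi_0$ and $L(z^3)$ are small on test nodes.* Put $f_\lambda(z)=f(\lambda z)/\lambda$, with $f_0=\mathrm{id}$. For $0<|\lambda|\le1$, invariance gives
$$\Phi[f_\lambda;\mathbf z]=\lambda^{-1}\Phi[f;\lambda\mathbf z].$$
The two regularity assumptions make this function of $\lambda$ holomorphic on the closed unit disc. Its expansion at $0$ is
$$\Phi_0(\mathbf z)+\lambda^2\sigma L_{\mathbf z}(z^3)+O(\lambda^3).$$
If $\mathbf z$ are test nodes and $|\lambda|=1$, then so are $\lambda\mathbf z$. Cauchy's estimates therefore give
$$\Phi_0(\mathbf z)=O(\delta^{q^m}),\qquad L_{\mathbf z}(z^3)=O(\delta^{q^m}),\tag{13}$$
uniformly over all test nodes.

From now on fix $z_j=\delta^{q^j}$ and write $L=L_{\mathbf z}$.

*Step 2: the action of $L$ on quadratics.* Composing the identity with $h(y)=(1+\varepsilon)y$ or $h(y)=y/(1-\varepsilon y)$ does not change $\Phi$. Hence
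$$L(z)=L(z^2)=0.$$
Translation invariance gives
$$\Phi[\mathrm{id}+\varepsilon;\mathbf z]=\Phi_0(z_0+\varepsilon,\dots,z_{m-1}+\varepsilon)-\varepsilon .$$
For $|\varepsilon|\le z_{m-1}/2$, the shifted nodes are test nodes. By (13) and Cauchy's estimate,
$$L(1)=-1+O(\delta^{q^m-q^{m-1}})=-1+o(1).\tag{14}$$

*Step 3: a polynomial with known leading coefficient.* Define
$$\ell(c)=L\Big(\frac{z^3}{1-cz}\Big),\qquad P(c)=\ell(c)\prod_{j=0}^{m-1}(1-cz_j)^s .$$
Since $L$ involves only derivatives of order less than $s$ at the nodes, $P$ is a polynomial. The identity
$$\frac{z^3}{1-cz}=-\frac{1+cz+c^2z^2}{c^3}+\frac1{c^3(1-cz)}$$
and Step 2 show that $\ell(c)=-L(1)c^{-3}+O(c^{-4})$ as $c\to\infty$ with $\delta$ fixed. Thus $P$ has degree $N-3$, and its leading coefficient has modulus $|L(1)|\prod z_j^s$. Cauchy's estimate gives
$$\max_{|c|=1/(2\delta)}|P(c)|\ \ge\ |L(1)|\,(2\delta)^{3-N}\prod_{j=0}^{m-1}z_j^s.\tag{15}$$

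*Step 4: $P$ is small on this circle.* Let $|c|=1/(2\delta)$ and $\gamma(z)=z/(1-cz)$. Since $|cz_j|\le1/2$, the nodes $\mathbf z'=\gamma(\mathbf z)$ are test nodes. Near each $z_j$,
$$\gamma^{-1}\big(\gamma(z)+\varepsilon\gamma(z)^3\big)=z+\varepsilon\frac{z^3}{1-cz}+O(\varepsilon^2).$$
Apply (3) with $g=h=\gamma$ to the function on the left, and differentiate at $\varepsilon=0$. This gives
$$\ell(c)=\frac{L_{\mathbf z'}(z^3)}{\big(1+c\,\Phi_0(\mathbf z')\big)^2}.$$
By (13), the denominator tends to $1$ and the numerator is $O(\delta^{q^m})$, uniformly in $c$. Since $|1-cz_j|\le3/2$, we conclude that $P(c)=O(\delta^{q^m})$ on the circle.

Comparing with (14) and (15), and letting $\delta\to0$, we obtain
$$q^m\le s(1+q+\dots+q^{m-1})+3-N .$$
This says that $\chi(q)\le0$, so $q\le p_{m,s}$. The bound is attained by (10) for $m\ge2$ and by Halley's method for $m=1$. ∎

## 4 The established methods

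Halley's method and Möbius interpolation through three points [7] each use three values. For $ms=3$, equations (2) and (9) coincide, so invariance costs nothing. For every $ms\ge4$, the number $p_{m,s}$ is strictly below the classical order (2). At roots with $\sigma\neq0$, the theorems have the following consequences.

- No method of type $(2,2)$ and order $1+\sqrt3$ is invariant. This applies to Thukral's corrections and to every other correction of (1) that reaches this order with the same data.
- With $f$ and $f'$ at three points, the maximal regular invariant order is $p_{3,2}=(3+\sqrt5)/2$, still below $1+\sqrt3$. Four points are necessary and sufficient for such a method to pass $1+\sqrt3$.
- A regular invariant one-point method cannot exceed Halley's order, however many derivatives it uses. Remembering $f,f',f''$ at one earlier point does not improve on Halley's method either, since $p_{2,3}=3$.
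- For fixed $s$, $p_{m,s}\to s+1$ as $m\to\infty$. Indeed, $\chi(s+1)=ms-2>0$, while $\chi(t)<0$ for each fixed $t\in(1,s+1)$ and all large $m$. So the methods (10) approach the unrestricted bound of [3].

**Remark 1.** Unlike Theorem 1, Theorem 4 needs a regularity assumption. Evaluating the $[2/2]$ Padé approximant of the inverse function at $0$ gives an invariant method of type $(1,5)$. When $\sigma\ne0$ this approximant is nondegenerate, and the method has order at least five. Its formula degenerates at the identity function. Theorem 4 shows that some such failure of regularity is unavoidable for an invariant method of order above $p_{m,s}$.

## 5 Numerical results

Table 1 lists the roots of (9), with the classical orders (2) in parentheses.

**Table 1.** Maximal orders of regular invariant methods.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| $s=1$ | – | 1.839 (1.839) | 1.839 (1.928) | 1.883 (1.966) |
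| $s=2$ | 2.414 (2.732) | 2.618 (2.920) | 2.825 (2.974) | 2.928 (2.992) |
| $s=3$ | 3 (3.791) | 3.602 (3.951) | 3.872 (3.988) | 3.960 (3.997) |

Table 2 illustrates the symmetries in exact arithmetic. It shows one step towards $\sqrt2$ from $x_0=2$, $x_1=3/2$ for three forms of the same equation. In every form $\kappa=-1/49$, and all results are expressed in the variable $x$.

**Table 2.** The iterate $x_2$, with its absolute error in parentheses.

| Equation | Method (1) | Method (7) | Method (8) |
|---|---|---|---|
| $x^2-2=0$ | $58/41$ $(4.2\cdot10^{-4})$ | $99/70$ $(7.2\cdot10^{-5})$ | $355/251$ $(1.3\cdot10^{-4})$ |
| $1-2/x^2=0$ | $58/41$ | $99/70$ | $946/669$ $(1.6\cdot10^{-4})$ |
| $u^{-2}-2=0,\ u=1/x$ | $58/41$ | $140/99$ $(7.2\cdot10^{-5})$ | $355/251$ |

Method (1) gives the same point in all three cases. Each faster method is unaffected by one reformulation and affected by the other.

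## 6 Conclusion

At simple roots with nonzero Schwarzian derivative, the step from $1+\sqrt2$ to $1+\sqrt3$ requires giving up part of the projective symmetry of (1), and either half of that symmetry can be kept. For regular invariant methods of any type with $ms\ge3$, the maximal order at such roots is $p_{m,s}$. It is attained by (10) when $m\ge2$ and by Halley's method when $m=1$.

The upper bounds use the one-step notion of order in Definition 3. Apart from Corollary 1, we have not bounded the R-order of general invariant methods with memory, which might exploit special relations among their own iterates.

## References

[1] D. Aharonov, A necessary and sufficient condition for univalence of a meromorphic function, Duke Math. J. 36 (1969) 599–604.

[2] G. A. Baker, P. Graves-Morris, Padé Approximants, 2nd ed., Cambridge University Press, 1996.

[3] R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

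[4] M. J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660.

[5] R. M. Corless, Inverse cubic iteration, arXiv:2007.06571.

[6] G. Fernández-Torres, A novel geometric modification of the Newton-secant method to achieve convergence of order $1+\sqrt2$ and its dynamics, Model. Simul. Eng. 2015, art. ID 502854.

[7] P. Jarratt, D. Nudds, The use of rational functions in the iterative solution of equations on a digital computer, Comput. J. 8 (1965) 62–65.

[8] F. M. Larkin, Root-finding by fitting rational functions, Math. Comp. 35 (1980) 803–816.

[9] V. Ovsienko, S. Tabachnikov, Projective Differential Geometry Old and New, Cambridge University Press, 2005.

[10] R. Thukral, Further development of secant-type methods for solving nonlinear equations, Int. J. Adv. Math. 2018, no. 5, 45–53.

[11] A. T. Tiruneh, W. N. Ndlela, S. J. Nkambule, A two-point Newton method suitable for non-convergent cases and with super-quadratic convergence, Adv. Numer. Anal. 2013, art. ID 687382.

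[12] J. F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, 1964.

[13] B. S. van Lith, J. H. M. ten Thije Boonkkamp, W. L. IJzerman, Full linear multistep methods as root-finders, arXiv:1702.03174.

[14] J. Wang, H. Chen, Y. Xia, Minimax-optimal root finding for monotone concave functions, arXiv:2612.46638.

[15] H. Woźniakowski, Generalized information and maximal order of iteration for operator equations, SIAM J. Numer. Anal. 12 (1975) 121–135.
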